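\documentclass{article}
\usepackage{times,natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\TV{\mathrm{TV}}
\def\sign{\mathrm{sign}}
\def\hbeta{\hat{\beta}}
\def\hlambda{\hat{\lambda}}
\def\one{\mathbf{1}}

\begin{document}

\title{Trend Filtering and the Tails of the Errors:\\
Sharp Conditions for the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly which i.i.d.\ errors allow $k$th order trend filtering to converge at the minimax rate $n^{-(2k+2)/(2k+3)}$. Wang, Smola and Tibshirani established this rate for sub-Gaussian errors. We show that a polynomial tail with exponent $2+1/(2k^2+4k+1)$ is both sufficient and necessary. We also find the best rate that trend filtering can achieve under any mean zero error distribution, including those with infinite variance, and give a data-driven tuning rule that achieves it.
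\end{abstract}

\section{Introduction}

Trend filtering \citep{steidl,kim,tibs14} fits a piecewise polynomial by penalized least squares, and so a few large errors can pull it off course. Theorem 1 of \citet{wst} states that the $k$th order estimate has squared error $O_\P(\rho_n)$ when the $k$th derivative of the true function has bounded variation. Here
\[
\rho_n=n^{-(2k+2)/(2k+3)}
\]
is the minimax rate under Gaussian noise. That theorem takes the tuning parameter of order $n^{1/(2k+3)}$, and it assumes sub-Gaussian errors and gaps of size $O(\log n/n)$ between inputs. We ask how far the assumption on the errors can be relaxed. The answer involves two exponents,
\[
p_k=2+\frac{1}{2k^2+4k+1}
\quad\text{and}\quad
q_k=2+\frac{2}{2k+1}.
\]
Our findings are these.
\begin{itemize}
\item With the same tuning, the rate $\rho_n$ holds in probability if and only if the error tail is $O(t^{-p_k})$. When $k=0$, the exact condition is $o(t^{-3})$.
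\item With the same tuning, the rate holds in expectation if and only if the tail is $O(t^{-q_k})$.
\item For every mean zero error distribution, the best rate over all tuning parameters is given by an explicit formula. A simple data-driven rule attains it, and an oracle that knows the true function cannot improve on it.
\item The upper bounds hold for arbitrary inputs. The lower bounds hold as soon as a constant fraction of the inputs are $1/n$ apart.
\end{itemize}
For example, cubic trend filtering needs only $63/31\approx 2.03$ moments, and no smaller number will do.

We now fix the setting. Given $k\geq0$, $n\geq k+2$, and inputs $0\leq x_1<\ldots<x_n\leq1$ that may change with $n$, we observe
\[
y_i=f_0(x_i)+\epsilon_i,\quad i=1,\ldots,n.
\]
The function $f_0$ is $k$ times weakly differentiable, with $\TV(f_0^{(k)})\leq C$ for a constant $C>0$. The errors are i.i.d.\ copies of a variable $\xi$ that has mean zero and is not identically zero. For $v\in\R^n$, define divided differences by $v^{[0]}=v$ and $v^{[m]}_i=(v^{[m-1]}_{i+1}-v^{[m-1]}_i)/(x_{i+m}-x_i)$. The trend filtering estimate is
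\begin{equation}
\label{eq:tf}
\hbeta_\lambda=\argmin_{\beta\in\R^n}\,\frac12\|y-\beta\|_2^2+\lambda J(\beta),
\qquad
J(v)=\sum_{i=1}^{n-k-1}\big|v^{[k]}_{i+1}-v^{[k]}_i\big|.
\end{equation}
In the notation of \citet{wst}, $J(v)=\|D^{(k+1)}v\|_1/k!$, the $\ell_1$ norm of the last $n-k-1$ falling factorial coefficients of $v$. With $\mu=(f_0(x_1),\ldots,f_0(x_n))$, the loss is
\[
L(\lambda)=\frac1n\|\hbeta_\lambda-\mu\|_2^2 .
\]

We call the inputs {\it spread} if, for some fixed $\gamma>0$ and all large $n$, there is a set $\Gamma$ of at least $\gamma n$ indices with $|x_i-x_j|\geq1/n$ for all distinct $i,j\in\Gamma$. The inputs $x_i=i/n$ are spread with $\gamma=1$. The symbol $\lesssim$ hides constants that depend only on $k$ and, where they enter, $C$ and $\gamma$. Constants in $O(\cdot)$ and $O_\P(\cdot)$ may also depend on the law of $\xi$ and on the tuning sequence.

Section \ref{sec:props} develops the tools, and Section \ref{sec:entropy} compares them with earlier approaches. Section \ref{sec:standard} treats the standard tuning parameter, and Section \ref{sec:best} the best one. Section \ref{sec:discuss} concludes. All proofs are in the appendix.

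\section{Basic properties}
\label{sec:props}

We reduce the loss to a convex function of the errors, and then bound this function from both sides.

\subsection{Blocks of inputs}

A {\it block} is a set of consecutive indices $I=\{s,\ldots,t\}$. Its width is $\ell_I=x_t-x_s$, and we read $\ell_I^0$ as 1. Let $\Pi_I$ be the orthogonal projection of $\R^I$ onto the evaluations of polynomials of degree at most $k$. Let $J_I(v)$ be the part of the sum $J(v)$ with $s\leq i\leq t-k-1$, and put
\[
S_I(z)=\max_{s\leq i\leq j\leq t}|z_i+\ldots+z_j|.
\]
A sequence has at least $m$ sign changes if some $m+1$ of its entries, taken in order, strictly alternate in sign.

\begin{lemma}
\label{lem:block}
The following hold for arbitrary inputs.
\begin{enumerate}
\item[(a)] If $v_i=f(x_i)$ for all $i$, then $J(v)\leq\TV(f^{(k)})/k!$.
\item[(b)] For every block $I$ and all $z,v\in\R^n$, $\langle z_I,v_I-\Pi_Iv_I\rangle\leq2\,k!\,\ell_I^k\,S_I(z)J_I(v)$.
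\item[(c)] If $\hbeta_\lambda$ has at least $2k+2$ sign changes on $I$, then $\lambda\leq k!\,\ell_I^k\,S_I(y-\hbeta_\lambda)$.
\end{enumerate}
\end{lemma}

Part (a) is standard; see \citet{tibs22} for background on divided differences. Part (b) says that on a block with small partial sums, the penalty absorbs all of the noise except its polynomial component. Part (c) works in the other direction: the estimate can oscillate only where the residuals have large partial sums. For $k=0$ this is familiar from the taut string \citep{mvdg,davies}.

\subsection{A two-sided bound on the loss}

For $z\in\R^n$ and $\lambda\geq0$, define
\[
d_\lambda(z)=\max_{\|v\|_2\leq1}\big\{\langle z,v\rangle-\lambda J(v)\big\}.
\]
This is nonnegative, convex in $z$, and nonincreasing in $\lambda$. By homogeneity,
\begin{equation}
\label{eq:dual}
\langle z,v\rangle\leq d_\lambda(z)\|v\|_2+\lambda J(v)\quad\text{for all }v\in\R^n.
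\end{equation}
Write $\bar\epsilon$ for the average error and $e=\epsilon-\bar\epsilon\one$ for the centered errors.

\begin{lemma}
\label{lem:sandwich}
For every $\epsilon\in\R^n$ and $\lambda\geq0$,
\begin{gather*}
d_\lambda(\epsilon)^2\leq nL(\lambda)\leq d_\lambda(\epsilon)^2+4\lambda C,\\
d_\lambda(e)^2\leq nL(\lambda)-n\bar\epsilon^{\,2}\leq d_\lambda(e)^2+4\lambda C.
\end{gather*}
\end{lemma}

This is elementary convex duality, in the spirit of the bounds of \citet{oymak} for proximal denoising. It is deterministic, so it applies to data-dependent $\lambda$ as well.

\subsection{Independent errors}

Define $w(u)=\min\{n,u^{1/k}\}$ when $k\geq1$, and $w(u)=n\cdot1\{u>1/16\}$ when $k=0$.

\begin{lemma}
\label{lem:iid}
If $\sigma^2=\E\xi^2<\infty$, then for arbitrary inputs and every $\lambda>0$,
\[
\E\,d_\lambda(\epsilon)^2\lesssim
\sigma^2+\sigma^2\Big(\frac{n\sigma^2}{\lambda^2}\Big)^{1/(2k+1)}
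+\E\big[\xi^2w(|\xi|/\lambda)\big].
\]
\end{lemma}

Together with Lemma \ref{lem:sandwich}, this is a finite sample risk bound that needs only two moments. The last term is the price of heavy tails, and a heuristic explains its form. Suppose that $k\geq1$ and one error has size $t$. A bump of height $g$ and width $h$ at that point lowers the criterion by about $tg-ng^2h-\lambda gh^{-k}$. The estimate should therefore grow a bump with $h\approx(\lambda/t)^{1/k}$ and $g\approx t/(nh)$, which adds $t^{2+1/k}/(n\lambda^{1/k})$ to $nL(\lambda)$.

The proof bisects the inputs until the noise on each block is small enough for Lemma \ref{lem:block}(b). Adaptive bisection goes back to \citet{birman}. Here it is driven by the noise, and not by the function being approximated.

\subsection{Conditioning on the error values}

Let $\cE$ be the $\sigma$-field generated by the sorted errors. Given $\cE$, the vector $e$ is a uniformly random rearrangement of fixed numbers. The next lemma, a variant of the coupling of \citet{hoeffding63}, lets us apply Lemma \ref{lem:iid} to the empirical distribution of those numbers. That distribution has a finite variance even when $\xi$ does not.

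\begin{lemma}
\label{lem:perm}
Let $z\in\R^n$ have entries summing to zero. Let $X$ be a uniformly random rearrangement of $z$, and let $Y$ consist of $n$ independent uniform draws from the entries of $z$. Then $\E F(X)\leq\E F(2Y)$ for every convex $F:\R^n\to\R$.
\end{lemma}

Set $r=2+1/k$, with $r=\infty$ when $k=0$, and define
\begin{equation}
\label{eq:R}
R(z)=\Big(\frac{\|z\|_2}{n}\Big)^{\frac{4k+4}{2k+3}}
+\Big(\frac{\|z\|_r}{n}\Big)^{\frac{2k+1}{k+1}} .
\end{equation}
We abbreviate $R=R(e)$. The following lemma shows that $d_\lambda(e)^2$ and $\lambda$ balance when $\lambda$ is of order $nR$.

\begin{lemma}
\label{lem:cond}
(a) Let $\lambda=AnR$, where $A>0$ is $\cE$-measurable. For arbitrary inputs and $k\geq1$,
\[
\E[d_\lambda(e)^2\,|\,\cE]\lesssim\|e\|_2^2/n+nR\,\big(A^{-2/(2k+1)}+A^{-1/k}\big).
\]
For $k=0$, the same bound holds without the term $A^{-1/k}$, on the event $\lambda\geq32\|e\|_\infty$.

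(b) For spread inputs there is $c_0=c_0(k,\gamma)\in(0,1)$ such that, on the event $1/n\leq R\leq c_0$,
\[
\P\big(d_{c_0nR}(e)^2\geq c_0nR\;\big|\;\cE\big)\geq c_0 .
\]
\end{lemma}

\section{Why not just use entropy bounds?}
\label{sec:entropy}

\citet{tibs14} and \citet{wst} inherit their rate, and with it the sub-Gaussian assumption, from the entropy analysis of \citet{mvdg}. Later risk bounds for trend filtering also work with Gaussian, sub-Gaussian or sub-exponential errors \citep{additive,gunt,ortelli,expfam}. \citet{quantile} allow heavy tails by changing the criterion to the quantile loss. For squared loss and $k=0$, \citet{ghoshal} obtain pointwise limits for piecewise constant signals under $2+\delta$ moments. They report that earlier mean squared error bounds for this estimator required four moments and a further tail condition. Moment conditions for a related method, wavelet thresholding, are studied by \citet{averkamp}.

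The closest results concern least squares over a uniformly bounded class, with random inputs and population loss. If the class has entropy exponent $\alpha$, then \citet{han} obtain the Gaussian rate under slightly more than $1+2/\alpha$ moments. They also show that entropy alone cannot give a better exponent. \citet{kuchi} allow errors that depend on the inputs. They need $(2+\alpha(1-s))/(s+\alpha(1-s))$ moments when the entropy is measured in sup norm and $\|f-f_0\|_\infty\lesssim\|f-f_0\|_{L_2}^s$ on the class. The values for our class are $\alpha=1/(k+1)$ and $s=2k/(2k+1)$, which give the following exponents.
\begin{center}
\begin{tabular}{l|cccc}
& $k=0$ & $k=1$ & $k=2$ & $k=3$\\ \hline
\citet{han} & 3 & 5 & 7 & 9\\
\citet{kuchi} & -- & 2.60 & 2.38 & 2.28\\
$p_k$ & 3 & 2.14 & 2.06 & 2.03
\end{tabular}
\end{center}
Those theorems are not about the estimator \eqref{eq:tf}, so the table indicates only what general theory would lead one to expect. It anticipates the exponent 3 at $k=0$, where our contribution is the exact boundary. For every $k\geq1$ it asks for more moments than trend filtering needs.

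\section{Trend filtering with the standard tuning parameter}
\label{sec:standard}

\subsection{Fixed input points}

Our first theorem replaces the sub-Gaussian assumption by a necessary and sufficient condition.

\begin{theorem}
\label{thm:standard}
Let $\lambda=\Theta(n^{1/(2k+3)})$ be nonrandom.
\begin{enumerate}
\item[(a)] For arbitrary inputs, $L(\lambda)=O_\P(\rho_n)$ provided that, as $t\to\infty$,
\begin{equation}
\label{eq:ptail}
\P(|\xi|>t)=
\begin{cases}
o(t^{-3})&\text{if }k=0,\\
O(t^{-p_k})&\text{if }k\geq1.
\end{cases}
\end{equation}
\item[(b)] For arbitrary inputs, $\E L(\lambda)=O(\rho_n)$ provided that
\begin{equation}
\label{eq:qtail}
\P(|\xi|>t)=O(t^{-q_k}).
\end{equation}
\item[(c)] Suppose that the inputs are spread. If $L(\lambda)=O_\P(\rho_n)$ for even one $f_0$, then \eqref{eq:ptail} holds. If $\E L(\lambda)=O(\rho_n)$ for even one $f_0$, then \eqref{eq:qtail} holds.
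\end{enumerate}
\end{theorem}

\noindent{\it Remark 1.} Part (a) contains Theorem 1 of \citet{wst}, with the same estimator, tuning and conclusion. Evenly spaced inputs are spread and also satisfy their gap condition. Hence \eqref{eq:ptail} is the weakest assumption on i.i.d.\ mean zero errors under which their theorem is true.

\smallskip
\noindent{\it Remark 2.} The two exponents differ because they measure different events. The rate in probability is decided by the largest errors in a typical sample. The rate in expectation is decided by much rarer errors, of size $\lambda n^k$, which are large enough for the estimate to respond at the scale of a single gap.

\subsection{Random input points}

The upper bounds do not depend on the inputs at all, and random inputs are typically spread. This gives the next result.

\begin{corollary}
\label{cor:random}
Let the inputs be sorted i.i.d.\ draws from a continuous distribution on $[0,1]$, independent of the errors. Then parts (a) and (b) of Theorem \ref{thm:standard} hold. If the distribution has a density bounded below by $p_0>0$, then so do the conclusions of part (c).
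\end{corollary}

\section{The best rate under an arbitrary error distribution}
\label{sec:best}

When \eqref{eq:ptail} fails, a natural response is to increase $\lambda$. We now determine how much this can help. Let $\cF$ be the class of $f_0$ with $\TV(f_0^{(k)})\leq C$ and $\|f_0\|_\infty\leq C$. With $R(\cdot)$ as in \eqref{eq:R} and $\bar y$ the average response, define
\[
R_n=\bar\epsilon^{\,2}+R(e),
\qquad
\hlambda=n^{1/(2k+3)}+32\,n\,R(y-\bar y\one).
\]
The rule $\hlambda$ takes $O(n)$ operations and uses neither $C$ nor the law of $\xi$. We write $Z_n=O_\P(a_n)$ {\it uniformly over $\cF$} if $\limsup_n\sup_{f_0\in\cF}\P(Z_n>Ba_n)\to0$ as $B\to\infty$.

\begin{theorem}
\label{thm:best}
Let $\xi$ have any nondegenerate distribution with mean zero.
\begin{enumerate}
\item[(a)] For arbitrary inputs, $L(\hlambda)=O_\P(R_n)$ uniformly over $\cF$.
\item[(b)] Let the inputs be spread, and let $a_n\to0$ be positive and nonrandom. If $\inf_{\lambda\geq0}L(\lambda)=O_\P(a_n)$ uniformly over $\cF$, then $R_n=O_\P(a_n)$.
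\end{enumerate}
\end{theorem}

The infimum in (b) may use both $f_0$ and the realized errors. Thus, for spread inputs, a rate $a_n$ is achievable by some tuning rule exactly when $R_n=O_\P(a_n)$, and the single rule $\hlambda$ achieves every such rate.

\begin{corollary}
\label{cor:poly}
Let $k\geq0$ and let the inputs be spread.
\begin{enumerate}
\item[(a)] The following are equivalent: (i) $\P(|\xi|>t)=O(t^{-p_k})$; (ii) $\sup_{f_0\in\cF}\E L(\hlambda)=O(\rho_n)$; (iii) $\inf_{\lambda\geq 0} L(\lambda)=O_\P(\rho_n)$ uniformly over $\cF$.
\item[(b)] If $\P(|\xi|>t)=\Theta(t^{-p})$ with $1<p<p_k$, then the best achievable rate is
\[
n^{-\left(1-\frac1p\right)\frac{2k+1}{k+1}} .
\]
\end{enumerate}
\end{corollary}

\noindent{\it Remark 3.} By (a), data-driven tuning lowers the threshold for the rate in expectation from $q_k$ to $p_k$. As an example, take Student's $t$ errors with 3 degrees of freedom. For $k\geq1$, standard tuning gives the rate $\rho_n$ in expectation. For $k=0$, it misses that rate even in probability, whatever the true function, while $\hlambda$ attains it in expectation.

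\section{Discussion}
\label{sec:discuss}

The best rate of trend filtering depends on the errors through three numbers: their average, their $\ell_2$ norm, and their $\ell_{2+1/k}$ norm. The last of these sets the threshold $p_k$. Since $p_k>2$, a finite variance is never quite enough, although the excess shrinks like $1/(2k^2)$. Our lower bounds concern the estimator \eqref{eq:tf}, and do not rule out faster rates for robust methods such as quantile trend filtering. We have also relied on identically distributed errors, and the sharp conditions for errors whose law varies with the input are not settled here.

\appendix

\section{Proofs and technical details}

We use the optimality conditions for \eqref{eq:tf} in the following form. There is a vector $\zeta$ with $|\zeta_i|\leq\lambda$, and with $\zeta_i=\lambda\,\sign(\hbeta^{[k]}_{i+1}-\hbeta^{[k]}_i)$ whenever this difference is nonzero, such that
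\begin{equation}
\label{eq:kkt}
\langle y-\hbeta,v\rangle=\sum_{i=1}^{n-k-1}\zeta_i\big(v^{[k]}_{i+1}-v^{[k]}_i\big)\quad\text{for all }v\in\R^n.
\end{equation}
We also fix a smooth $\phi:\R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and is supported in $(-1,1)$, and put $c_\phi=\int|\phi^{(k+1)}|$. The $k$th derivative of $x\mapsto\phi((x-t)/h)$ has total variation at most $c_\phi h^{-k}$.

\subsection{Proof of Lemma \ref{lem:block} (blocks of inputs)}

(a) The case $k=0$ is immediate. For $k\geq1$, the Hermite--Genocchi formula gives $k!\,v_i^{[k]}=\E f^{(k)}(\sum_{l=0}^kT_lx_{i+l})$, with $T$ uniform on the simplex. For each $T$, the points $\sum_lT_lx_{i+l}$ increase with $i$. Summing absolute differences inside the expectation proves the claim.

(b) Let $u=v_I-\Pi_Iv_I$. We may assume $u\neq0$, so that $|I|\geq k+2$. Then $u$ has at least $k+1$ sign changes. Otherwise some polynomial of degree at most $k$ would match the sign of every nonzero $u_i$, contradicting orthogonality. Differencing loses at most one sign change, so each of $u^{[0]},\ldots,u^{[k]}$ takes both signs on $I$.

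Let $V_m$ be the sum of the absolute successive differences of $u^{[m]}$. We have just seen that $\|u^{[m]}\|_\infty\leq V_m$. Hence, for $1\leq m\leq k$,
\[
V_{m-1}=\sum_i|u_i^{[m]}|(x_{i+m}-x_i)\leq m\ell_IV_m .
\]
Since $V_k=J_I(v)$, this gives $V_0\leq k!\,\ell_I^kJ_I(v)$. Summation by parts yields $\langle z_I,u\rangle\leq S_I(z)(\|u\|_\infty+V_0)\leq2S_I(z)V_0$.

(c) Assume $\lambda>0$. Put $\zeta^{k}=\zeta$, and for $m=k,\ldots,1$ define
\[
\zeta^{m-1}_j=\frac{\zeta^m_{j-1}-\zeta^m_j}{x_{j+m}-x_j},\quad j=1,\ldots,n-m,
\]
with the convention $\zeta^m_0=\zeta^m_{n-m}=0$ for all $m$. Repeated summation by parts in \eqref{eq:kkt} shows that $(y-\hbeta)_j=\zeta^0_{j-1}-\zeta^0_j$.

Let $I=\{s,\ldots,t\}$. After $k+1$ differencing steps, at least $k+1$ sign changes of $\hbeta$ remain. So $\zeta^k$ has $k+2$ alternating entries of magnitude $\lambda$, with indices in $[s,t-k-1]$. Suppose that $\zeta^m$, $m\geq1$, has $m+2$ alternating entries of magnitude at least $b$ in this range. For two consecutive ones $i<i'$,
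\[
\zeta^m_i-\zeta^m_{i'}=\sum_{j=i+1}^{i'}\zeta_j^{m-1}(x_{j+m}-x_j),
\]
and the weights sum to at most $m\ell_I$. Thus some $\zeta_j^{m-1}$ with $i<j\leq i'$ has the sign of $\zeta_i^m$ and magnitude at least $b/(m\ell_I)$. This produces $m+1$ alternating entries of $\zeta^{m-1}$.

By induction, $\zeta^0$ has two entries in the range that differ by at least $\lambda/(k!\,\ell_I^k)$. Their difference is a sum of residuals over a block inside $I$.

\subsection{Proof of Lemma \ref{lem:sandwich} (two-sided bound)}

Let $\Delta=\hbeta-\mu$. By \eqref{eq:kkt}, $\langle\epsilon-\Delta,v\rangle\leq\lambda J(v)$ for all $v$, with equality at $v=\hbeta$. The inequality gives $d_\lambda(\epsilon)\leq\|\Delta\|_2$. Using it at $v=\mu$, the equality at $v=\hbeta$, and then \eqref{eq:dual}, we get
\[
\|\Delta\|_2^2\leq\langle\epsilon,\Delta\rangle+\lambda J(\mu)-\lambda J(\hbeta)
\leq d_\lambda(\epsilon)\|\Delta\|_2+2\lambda J(\mu).
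\]
Hence $\|\Delta\|_2^2\leq d_\lambda(\epsilon)^2+4\lambda J(\mu)$, and $J(\mu)\leq C$ by Lemma \ref{lem:block}(a).

As $J(\one)=0$, the estimate for the data $\mu+e$ is $\tilde\beta=\hbeta-\bar\epsilon\one$. Its residuals sum to zero, so $\tilde\beta-\mu$ is orthogonal to $\one$. Therefore $nL(\lambda)=n\bar\epsilon^{\,2}+\|\tilde\beta-\mu\|_2^2$, and the second line of the lemma follows from the first.

\subsection{Proof of Lemma \ref{lem:iid} (independent errors)}

{\it Step 1: a single block.} Let $I$ have $m\geq2$ elements, let $a\in\R^I$ be a unit vector, and let $b>0$. Put $V=\E[\xi^2;|\xi|>b]$ and $\kappa=4m\sigma^2/b^2$. We claim that
\begin{equation}
\label{eq:oneblock}
\E\big[\langle a,\epsilon_I\rangle^2;\,S_I(\epsilon)>8b\big]\leq3V+3\sigma^2\min\{1,\kappa^2\}.
\end{equation}
The left side is at most $\sigma^2$, so assume $\kappa<1$. Write $\langle a,\epsilon_I\rangle^2=\sum_ia_i^2\epsilon_i^2+U$, where $U=\sum_{i\neq j}a_ia_j\epsilon_i\epsilon_j$ satisfies $\E U=0$ and $\E U^2\leq2\sigma^4$. Let $\Omega_1=\{\max_{i\in I}|\epsilon_i|>b\}$ and $\Omega_2=\{S_I(\epsilon)>8b\}\setminus\Omega_1$.

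For $\Omega_1$, independence gives $\E[\epsilon_i^2;\Omega_1]\leq V+\sigma^2mV/b^2\leq2V$. Let $\nu=\E[\xi;|\xi|\leq b]=-\E[\xi;|\xi|>b]$. Then
\[
\E[U;\Omega_1]=-\E[U;\Omega_1^c]
=\Big(1-\big(\textstyle\sum_ia_i\big)^2\Big)\,\nu^2\,\P(|\xi|\leq b)^{m-2}\leq\nu^2\leq V .
\]
So $\Omega_1$ contributes at most $3V$.

For $\Omega_2$ we use the stopping argument of \citet{hj}. Take any sequence of at most $m$ independent copies of $\xi$, and write $S$ for the largest absolute sum of consecutive terms. Kolmogorov's inequality gives $\P(S>b)\leq\kappa$. Scan from the left, close a segment as soon as its own $S$ exceeds $b$, and then start a new one. Suppose that all terms are at most $b$ in magnitude. Then each closed segment has $S\leq2b$, so the whole sequence can have $S>7b$ only if four segments close. By the strong Markov property,
\[
\P(S>7b,\text{ all terms at most $b$ in magnitude})\leq\kappa^4 .
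\]
In particular $\P(\Omega_2)\leq\kappa^4$, and Cauchy--Schwarz gives $\E[U;\Omega_2]\leq\sqrt2\,\sigma^2\kappa^2$. On $\Omega_2$, the displayed event also occurs for the sequence with $\epsilon_i$ deleted, which is independent of $\epsilon_i$. Hence $\E[\epsilon_i^2;\Omega_2]\leq\sigma^2\kappa^4$. This proves \eqref{eq:oneblock}.

{\it Step 2: bisection.} The blocks of level $j\geq0$ are the sets
\[
\big\{i:\ (l-1)2^{-j}<(x_i+i/n)/2\leq l2^{-j}\big\},\quad l=1,\ldots,2^j .
\]
Each is the union of two children at level $j+1$, possibly empty. A nonempty block $I$ of level $j$ satisfies $\ell_I+(|I|-1)/n<2^{1-j}$. If $|I|\geq2$, it follows that $|I|\leq n2^{2-j}$ and $2^j<2n$.

Let $b_j=\lambda2^{(j-1)k}/(16\,k!)$. Call a block of level $j$ {\it bad} if $|I|\geq k+2$ and $S_I(\epsilon)>8b_j$. Start from level 0 and replace bad blocks by their children until none is left. On each block of the resulting partition $\mathcal P$, we have $\langle\epsilon_I,v_I-\Pi_Iv_I\rangle\leq\lambda J_I(v)$ for all $v$. Indeed the left side vanishes if $|I|\leq k+1$, and otherwise Lemma \ref{lem:block}(b) applies. Since $\sum_{I\in\mathcal P}J_I(v)\leq J(v)$, we conclude that
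\[
d_\lambda(\epsilon)^2\leq\sum_{I\in\mathcal P}\|\Pi_I\epsilon_I\|_2^2 .
\]

{\it Step 3: summation.} Every block in $\mathcal P$ is either the root or a child of a bad block. The two children of a block $I$ contribute at most $2k+2$ terms of the form $\langle a,\epsilon_I\rangle^2$, with nonrandom unit vectors $a$. Let $M=(n\sigma^2/\lambda^2)^{1/(2k+1)}$. At level $j$, with $b=b_j$, we have $\kappa\lesssim(M2^{-j})^{2k+1}$. So \eqref{eq:oneblock} yields
\[
\E\,d_\lambda(\epsilon)^2\lesssim\sigma^2+\sum_{j\geq0:\,2^j<2n}2^j
\Big(\sigma^2\min\{1,(M2^{-j})^{4k+2}\}+\E[\xi^2;|\xi|>b_j]\Big).
\]
The first part of the sum is at most $4\sigma^2M$. For the second, $\sum_{j:\,2^j<2n}2^j1\{b_j<t\}\lesssim w(t/\lambda)$ for every $t\geq0$. This completes the proof.

\subsection{Proof of Lemma \ref{lem:perm} (rearrangements)}

Let $Y_i=z_{U(i)}$, where $U(1),\ldots,U(n)$ are independent and uniform on $\{1,\ldots,n\}$. Build a permutation $\tau$ as follows. For each $l$ in the range of $U$, choose one $i$ with $U(i)=l$ uniformly and set $\tau(i)=l$. Then match the remaining indices to the remaining values uniformly.

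The law of $(U,\tau)$ is invariant under relabeling the values. So $\tau$ is uniform and independent of the map $\tau^{-1}\circ U$, and we may take $X_i=z_{\tau(i)}$. The law is also invariant under relabeling the indices, and the number of $i$ with $U(i)=\tau(i)$ is the size of the range of $U$. Hence, given $\tau$, the value $U(i)$ equals $\tau(i)$ with probability $\theta=1-(1-1/n)^n$, and is otherwise uniform over the other values. As $z$ sums to zero,
\[
\E[Y\,|\,\tau]=\alpha X,\qquad
\alpha=\theta-\frac{1-\theta}{n-1}=1-\Big(1-\frac1n\Big)^{n-1}\geq\frac12 .
\]
Jensen's inequality gives $\E F(2Y)\geq\E F(2\alpha X)$. The function $t\mapsto\E F(tX)$ is convex, and it is minimized at 0 because $\E X=0$. Therefore $\E F(2\alpha X)\geq\E F(X)$.

\subsection{Proof of Lemma \ref{lem:cond} (conditional bounds)}

All expectations in this proof are conditional on $\cE$, and we may assume $R>0$. By \eqref{eq:R},
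\begin{equation}
\label{eq:norms}
\|e\|_2\leq nR^{(2k+3)/(4k+4)},\qquad\|e\|_r\leq nR^{(k+1)/(2k+1)} .
\end{equation}
One of the two terms in \eqref{eq:R} is at least $R/2$. For that term, the corresponding bound in \eqref{eq:norms} is tight to within a factor of 2.

(a) The function $d_\lambda^2$ is convex. Lemmas \ref{lem:perm} and \ref{lem:iid} therefore give
\[
\E\,d_\lambda(e)^2\lesssim\frac{\|e\|_2^2}{n}
+\frac{\|e\|_2^2}{n}\Big(\frac{\|e\|_2}{\lambda}\Big)^{2/(2k+1)}
+\frac{\|e\|_r^r}{n\lambda^{1/k}} .
\]
For $k=0$ the last term is absent when $\lambda\geq32\|e\|_\infty$, by the definition of $w$. Now substitute \eqref{eq:norms} and $\lambda=AnR$ in the last two terms.

(b) Throughout, $R\geq1/n$ is below a sufficiently small constant.

{\it Step 1: reduction to a test vector.} We will construct a random $v\in\R^n$ with
\begin{equation}
\label{eq:test}
\E\langle e,v\rangle\gtrsim nR,\qquad\E\|v\|_2^2\lesssim nR,\qquad\E J(v)^2\lesssim1 .
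\end{equation}
To see that this suffices, take constants $c\in(0,1)$ and $A\geq32$, and let $G=\{d_{cnR}(e)^2\geq cnR\}$. Apply \eqref{eq:dual} with $\lambda=cnR$ off $G$, and with $\lambda=AnR$ on $G$:
\[
\langle e,v\rangle\leq\sqrt{cnR}\,\|v\|_2+cnR\,J(v)+d_{AnR}(e)\|v\|_2+AnR\,J(v)1_G .
\]
Part (a) applies to $d_{AnR}(e)$, since for $k=0$ we have $AnR\geq32\|e\|_\infty$. Also $\|e\|_2^2/n\leq nR\cdot R^{1/(2k+2)}$ by \eqref{eq:norms}. Taking expectations, using Cauchy--Schwarz and dividing by $nR$, we find
\[
1\lesssim\sqrt c+\big(R^{1/(2k+2)}+A^{-2/(2k+1)}\big)^{1/2}+A\sqrt{\P(G)} .
\]
For small $c$ and $R$ and a large constant $A$, this bounds $\P(G)$ below by a positive constant. The claim follows on taking $c_0$ small enough.

{\it Step 2: sums of bumps.} Let $z_1,\ldots,z_n$ be the sorted entries of $e$, so that $e_{\pi(l)}=z_l$ for a uniform permutation $\pi$. Given nonrandom heights $g_l$ with $g_lz_l\geq0$ and widths $h_l\in[1/n,\gamma/12]$, set
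\[
F(x)=\sum_lg_l\,1\{\pi(l)\in\Gamma\}\,\phi\Big(\frac{x-x_{\pi(l)}}{h_l}\Big),
\qquad v_j=F(x_j)-\E F(x_j).
\]
Any $x$ is within $h_l$ of at most $2nh_l+1\leq3nh_l$ inputs indexed by $\Gamma$. Given $\pi(l)=i$, each $e_j$ with $j\neq i$ has mean $-z_l/(n-1)$. Since $\E e=0$,
\begin{align}
\E\langle e,v\rangle
&=\sum_l\frac{g_lz_l}{n}\sum_{i\in\Gamma}
\Big(1-\frac1{n-1}\sum_{j\neq i}\phi\Big(\frac{x_j-x_i}{h_l}\Big)\Big)\nonumber\\
&\geq\sum_lg_lz_l(\gamma-6h_l)\geq\frac\gamma2\sum_lg_lz_l .
\label{eq:gain}
\end{align}
For any array $(a_{li})$, the variance formula of \citet{hoeffding51} implies that $\mathrm{Var}(\sum_la_{l\pi(l)})\leq\sum_{l,i}a_{li}^2/(n-1)$. Hence $\mathrm{Var}\,F^{(m)}(x)\lesssim\sum_lg_l^2h_l^{1-2m}$ for all $x$ and $m\leq k+1$. We use this with $m=0$, and with $m=k+1$ together with Lemma \ref{lem:block}(a), to get
\begin{equation}
\label{eq:cost}
\E\|v\|_2^2\lesssim n\sum_lg_l^2h_l,\qquad
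\E J(v)^2\lesssim\sum_lg_l^2h_l^{-2k-1}.
\end{equation}
The triangle inequality also gives the sure bound
\begin{equation}
\label{eq:cost1}
J(v)\lesssim\sum_l|g_l|h_l^{-k}.
\end{equation}

{\it Step 3: the first term of \eqref{eq:R} is at least $R/2$.} Take $h_l=h=R^{1/(2k+2)}$ and $g_l=h^{k+1/2}z_l/\|z\|_2$. Then $h\in[1/n,\gamma/12]$, and
\[
\sum_lg_lz_l=h^{k+1/2}\|z\|_2\geq nR/2,\qquad
\sum_lg_l^2h_l=R,\qquad\sum_lg_l^2h_l^{-2k-1}=1 .
\]
So \eqref{eq:gain} and \eqref{eq:cost} give \eqref{eq:test}.

{\it Step 4: the second term of \eqref{eq:R} is at least $R/2$.} By \eqref{eq:gain}, \eqref{eq:cost} and \eqref{eq:cost1}, it is enough to arrange that
\begin{equation}
\label{eq:spike}
\sum_lg_lz_l\geq nR/4,\qquad\sum_lg_l^2h_l\leq R,\qquad\sum_l|g_l|h_l^{-k}\leq1 .
\end{equation}
For $k=0$, use a single bump at an index $l$ maximizing $|z_l|$, with $g_l=\sign(z_l)$ and $h_l=R$.

For $k\geq1$, discard the indices with $z_l=0$. Let $\theta_l=|z_l|^r/\|z\|_r^r$, so that $\sum_l\theta_l=1$, and put
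\[
h_l=(R/\theta_l)^{1/(2k+1)}\geq1/n,\qquad
g_l=\sign(z_l)\,\theta_lh_l^k\cdot1\{h_l\leq\gamma/12\}.
\]
Indices with $g_l=0$ play no role in Step 2. The last two bounds in \eqref{eq:spike} are immediate. When $h_l\leq\gamma/12$, we have $g_lz_l=\theta_lR^{k/(2k+1)}\|z\|_r\geq\theta_lnR/2$. Finally, by \eqref{eq:norms} and the case assumption,
\[
\sum_l\theta_lh_l=R^{1/(2k+1)}\frac{\|z\|_2^2}{\|z\|_r^2}\leq4R^{1/(2k+2)} .
\]
For small $R$, Markov's inequality shows that the indices with $h_l>\gamma/12$ have total weight $\sum\theta_l\leq1/2$. This proves the first bound in \eqref{eq:spike}.

\subsection{Proof of Theorem \ref{thm:standard} (standard tuning)}

We begin with three facts about $R$ that are used in all remaining proofs.

First, $\E|\xi|<\infty$ implies $\|e\|_r^2\leq\|e\|_2^2\leq\|\epsilon\|_1\|\epsilon\|_\infty=o(n^2)$ almost surely. Also $\|e\|_2^2/n\to\E\xi^2\in(0,\infty]$ almost surely. So, for some constant $c_\xi>0$,
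\begin{equation}
\label{eq:range}
R\to0\ \text{ almost surely},\qquad\P(R\geq c_\xi\rho_n)\to1 .
\end{equation}
In particular, the event $1/n\leq R\leq c_0$ has probability tending to 1.

Second, if $\P(|\xi|>t)=O(t^{-p})$ with $p<r$, then there is a constant $K$ such that
\begin{equation}
\label{eq:weak}
\P(\|\epsilon\|_r>t)\leq Knt^{-p}\quad\text{for all }t>0 .
\end{equation}
For $r=\infty$ this is a union bound. For $r<\infty$, the left side is at most $n\,\E\min\{1,|\xi|/t\}^r=n\int_0^1ru^{r-1}\P(|\xi|>tu)\,du$.

Third, we have the implications
\begin{equation}
\label{eq:equiv}
\P(|\xi|>t)=O(t^{-p_k})\;\Rightarrow\;\E R=O(\rho_n),
\qquad
R=O_\P(\rho_n)\;\Rightarrow\;\P(|\xi|>t)=O(t^{-p_k}).
\end{equation}
These rest on $2<p_k<r$ and the identity $(n^{1/p_k}/n)^{(2k+1)/(k+1)}=\rho_n$. For the first implication, Jensen's inequality bounds the first term of \eqref{eq:R}. The second term is bounded by integrating \eqref{eq:weak}, using $\|e\|_r\leq2\|\epsilon\|_r$ and $(2k+1)/(k+1)<p_k$. For the second implication, $\|\epsilon\|_\infty\leq\|e\|_r+|\bar\epsilon|=O_\P(n^{1/p_k})$. Thus $\P(|\xi|\leq Bn^{1/p_k})^n\geq1/2$ for some $B$ and all large $n$, which gives $n\P(|\xi|>Bn^{1/p_k})\leq\log2$. Here and below, a tail bound along a sequence $t_n=\Theta(n^c)$, $c>0$, extends to all large $t$ by monotonicity.

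(a) By \eqref{eq:equiv}, $R=O_\P(\rho_n)$, so $A=\lambda/(nR)$ satisfies $1/A=O_\P(1)$. When $k=0$, condition \eqref{eq:ptail} also gives $\|e\|_\infty=o_\P(n^{1/3})$, so $\P(\lambda\geq32\|e\|_\infty)\to1$. Lemma \ref{lem:cond}(a) and Markov's inequality, conditional on $\cE$, give $d_\lambda(e)^2=O_\P(n\rho_n)$. Since $\bar\epsilon^{\,2}=O_\P(1/n)$ and $\lambda=\Theta(n\rho_n)$, Lemma \ref{lem:sandwich} finishes the proof.

(b) Let $T=\lambda n^k=\Theta(n^{(2k+1)(k+1)/(2k+3)})$, so that $T^{2-q_k}=\Theta(\rho_n)$. The first two terms in Lemma \ref{lem:iid} are $O(n\rho_n)$. The third equals $n\E[\xi^2\min\{1,(|\xi|/T)^{1/k}\}]$ for $k\geq1$, and $n\E[\xi^2;|\xi|>T/16]$ for $k=0$. Because $2<q_k<r$, integrating \eqref{eq:qtail} bounds it by $O(nT^{2-q_k})=O(n\rho_n)$. Now apply Lemma \ref{lem:sandwich}.

(c) For every sufficiently large constant $B$, the event $R\geq B\rho_n$ implies $\lambda\leq c_0nR$. Lemmas \ref{lem:sandwich} and \ref{lem:cond}(b) then give
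\begin{equation}
\label{eq:nec1}
\P\big(L(\lambda)\geq c_0B\rho_n\big)\geq c_0\,\P(B\rho_n\leq R\leq c_0).
\end{equation}
If $L(\lambda)=O_\P(\rho_n)$, it follows from \eqref{eq:range} that $R=O_\P(\rho_n)$. By \eqref{eq:equiv}, this proves \eqref{eq:ptail} for $k\geq1$.

For $k=0$, testing with signed coordinate vectors gives $d_\lambda(\epsilon)\geq\|\epsilon\|_\infty-2\lambda$. So $\|\epsilon\|_\infty>3\lambda$ forces $L(\lambda)\geq\lambda^2/n$, and $\lambda^2/(n\rho_n)\to\infty$. Hence $\P(\|\epsilon\|_\infty>3\lambda)\to0$. This means $n\P(|\xi|>3\lambda)\to0$, which is \eqref{eq:ptail}.

For the statement in expectation, let $t=2c_\phi\lambda n^k$ and $P_t=\P(|\xi|>t)$. Let $v$ be the vector of evaluations of
\[
\sum_{i\in\Gamma}\sign(\epsilon_i)\,1\{|\epsilon_i|>t\}\,\phi\big(n(x-x_i)\big).
\]
The errors are independent with mean zero, so $\E\langle\epsilon,v\rangle=|\Gamma|\,\E[|\xi|;|\xi|>t]\geq|\Gamma|tP_t$. Lemma \ref{lem:block}(a) gives $\lambda\E J(v)\leq|\Gamma|tP_t/2$. At most two bumps are nonzero at any point, so $\E\|v\|_2^2\leq4nP_t$. By \eqref{eq:dual}, Cauchy--Schwarz and Lemma \ref{lem:sandwich},
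\begin{equation}
\label{eq:nec2}
\E L(\lambda)\geq\E\,d_\lambda(\epsilon)^2/n\geq\gamma^2t^2P_t/16 .
\end{equation}
As $\rho_n=\Theta(t^{2-q_k})$, the bound $\E L(\lambda)=O(\rho_n)$ implies \eqref{eq:qtail}.

\subsection{Proof of Corollary \ref{cor:random} (random inputs)}

The bounds used for parts (a) and (b) are uniform over the inputs, so we may condition on them. For part (c), cut $[0,1]$ into $n$ equal cells. The number of occupied cells has mean at least $n(1-\exp(-p_0))$, and variance at most $n$ by the Efron--Stein inequality. Choose one input from every second occupied cell. With probability tending to 1, this gives a set $\Gamma$ as in the definition of spread inputs, with $\gamma=(1-\exp(-p_0))/4$.

Therefore \eqref{eq:nec1} and \eqref{eq:nec2} hold unconditionally for large $n$, once their right sides are halved. The separate argument for $k=0$ does not involve the inputs.

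\subsection{Proof of Theorem \ref{thm:best} (best rate)}

(a) The vectors $y-\bar y\one$ and $e$ differ by a vector $u$ with $\|u\|_\infty\leq2C$, and so $R(u)\lesssim\rho_n$. Both exponents in \eqref{eq:R} lie in $[1,2]$, so $R(z+z')\leq2R(z)+2R(z')$. It follows that
\[
c\,nR\leq\hlambda\lesssim n(\rho_n+R)
\]
for some $c=c(k,C)>0$. When $k=0$ and $n^{1/3}\geq64C$, we also have $\hlambda\geq32\|e\|_\infty$.

Let $\lambda_0=cnR$ for $k\geq1$, and $\lambda_0=\max\{cnR,32\|e\|_\infty\}$ for $k=0$. Then $\lambda_0$ is $\cE$-measurable, and $d_{\hlambda}(e)\leq d_{\lambda_0}(e)$ for large $n$. Lemmas \ref{lem:sandwich} and \ref{lem:cond}(a) give, for all $f_0\in\cF$,
\begin{equation}
\label{eq:condrisk}
\E[L(\hlambda)\,|\,\cE]\lesssim\bar\epsilon^{\,2}+R+\rho_n+\|e\|_2^2/n^2 .
\end{equation}
On the event $c_\xi\rho_n\leq R\leq1$, the right side is at most a constant times $R_n$. By \eqref{eq:range} this event has probability tending to 1, and Markov's inequality finishes the proof.

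(b) We construct an oscillating $f_0$ that can be fit well only with a small $\lambda$, and then apply Lemma \ref{lem:cond}(b).

{\it Step 1: the function.} Let $N\leq n$ be an integer exceeding a large constant, and put $h=1/N$ and $a=h^{2k+2}$. Cut $[0,1]$ into $N$ equal cells. Each holds at most $2nh$ inputs indexed by $\Gamma$, so at least $\gamma N/4$ cells hold $\gamma nh/2$ or more. Keep every second one of these cells, call their centers $t_1<t_2<\ldots$, and set
\[
f_0(x)=\eta h^{k+1}\sum_j(-1)^j\phi\Big(\frac{x-t_j}{h}\Big),\qquad\eta=C/c_\phi .
\]
Then $f_0\in\cF$, and $f_0=(-1)^j\eta h^{k+1}$ on the $j$th kept cell.

Divide the kept cells into consecutive groups of $2k+3$, dropping any remainder. The number $M$ of groups satisfies $N\lesssim M\leq N$. Let $I_1,\ldots,I_M$ be the disjoint blocks of inputs that the groups span, and put $W=\sum_mS_{I_m}(e)$. Lemma \ref{lem:perm} and Doob's inequality give
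\begin{equation}
\label{eq:W}
\E[W\,|\,\cE]\leq\sum_m8\sqrt{|I_m|/n}\,\|e\|_2\leq8\sqrt N\|e\|_2 .
\end{equation}

{\it Step 2: a small loss forces a small $\lambda$.} Suppose that $L(\lambda)<c_1a$ for some $\lambda$, where $c_1\leq1$ is a small constant. Let $\tilde\beta=\hbeta_\lambda-\bar\epsilon\one$ be the estimate for the data $\mu+e$, and let $\Delta=\tilde\beta-\mu$. By the proof of Lemma \ref{lem:sandwich}, $\|\Delta\|_2^2<c_1na$, and so $\|\Delta\|_1\leq nh^{k+1}$.

If $\tilde\beta$ has fewer than $2k+2$ sign changes on $I_m$, then $\tilde\beta_i\mu_i\leq0$ throughout some kept cell of that group. This cell contributes at least $\gamma nh\eta^2a/2$ to $\|\Delta\|_2^2$. For $c_1$ small enough, this happens for at most $M/4$ groups. Also, at most $M/4$ groups have $\ell_{I_m}>4/M$, and at most $M/4$ have $S_{I_m}(e-\Delta)>4(W+\|\Delta\|_1)/M$. Applying Lemma \ref{lem:block}(c) to one of the remaining groups, we obtain
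\begin{equation}
\label{eq:small}
\lambda\leq k!\,(4/M)^{k+1}(W+\|\Delta\|_1)\lesssim h^{k+1}W+na .
\end{equation}

{\it Step 3: a small $\lambda$ forces a large loss.} Suppose that $1/n\leq R\leq c_0$ and $R\geq Ka$, where $K$ is a large constant. By Lemma \ref{lem:cond}(b) and \eqref{eq:W}, with conditional probability at least $c_0/2$ we have both
\[
d_{c_0nR}(e)^2\geq c_0nR\qquad\text{and}\qquad W\leq16\sqrt N\|e\|_2/c_0 .
\]
On this event, \eqref{eq:small} and \eqref{eq:norms} show that any $\lambda$ with $L(\lambda)<c_1a$ satisfies
\[
\lambda\lesssim nR\,\big((a/R)^{(2k+1)/(4k+4)}+a/R\big).
\]
For $K$ large this gives $\lambda\leq c_0nR$. But then $L(\lambda)\geq c_0R\geq c_1a$ by Lemma \ref{lem:sandwich}, so no such $\lambda$ exists. We have shown that
\begin{equation}
\label{eq:oracle}
\P\Big(\inf_{\lambda\geq0}L(\lambda)\geq c_1a\Big)\geq\frac{c_0}2\,\P\big(R\geq Ka,\ 1/n\leq R\leq c_0\big).
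\end{equation}

{\it Step 4: conclusion.} Let $a_n'=\max\{a_n,1/n\}$, fix $B\geq1$, and take $N=\lfloor(Ba_n')^{-1/(2k+2)}\rfloor$. Then $N\leq n$, $N\to\infty$, and $Ba_n'\leq a\leq4^{k+1}Ba_n'$ for large $n$. By \eqref{eq:oracle} and \eqref{eq:range},
\[
\limsup_n\P(R\geq4^{k+1}KBa_n')\leq\frac2{c_0}\limsup_n\sup_{f_0\in\cF}\P\Big(\inf_{\lambda\geq0}L(\lambda)\geq c_1Ba_n\Big).
\]
The right side tends to 0 as $B\to\infty$, so $R=O_\P(a_n')$. By \eqref{eq:range} this forces $\rho_n=O(a_n')$, and hence $a_n'=a_n$ for large $n$. Finally, $\bar\epsilon^{\,2}\leq\inf_\lambda L(\lambda)$ by Lemma \ref{lem:sandwich}. Thus $R_n=O_\P(a_n)$.

\subsection{Proof of Corollary \ref{cor:poly} (polynomial tails)}

(a) Under (i) the variance is finite, so \eqref{eq:condrisk} and \eqref{eq:equiv} give (ii). Markov's inequality shows that (ii) implies (iii). Theorem \ref{thm:best}(b) and \eqref{eq:equiv} show that (iii) implies (i).

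(b) We have $\|e\|_r=O_\P(n^{1/p})$ by \eqref{eq:weak}. The lower tail bound and $\|e\|_r\geq\|\epsilon\|_\infty-|\bar\epsilon|$ give $n^{1/p}=O_\P(\|e\|_r)$. So the second term of \eqref{eq:R} has exactly the stated order, which exceeds $\rho_n$.

It remains to check that the other terms of $R_n$ are smaller. If $p>2$, they are $O_\P(\rho_n)$. If $p\leq2$, take $s\in(1,p)$. Then $\|e\|_2\leq\|\epsilon\|_s=O_\P(n^{1/s})$, and $n|\bar\epsilon|=O_\P(n^{1/s})$ by the Marcinkiewicz--Zygmund strong law. Since $2>\frac{4k+4}{2k+3}>\frac{2k+1}{k+1}$, both terms are negligible when $s$ is close to $p$. Theorem \ref{thm:best} now gives the result.

\end{document}
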